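\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zb}{\bar{\mathbf{z}}}
\newcommand{\de}{\partial}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pol}{\mathrm{pol}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\Ost}{O_{\mathrm{st}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Smoothness Thresholds for the Higher Order Generalization Error
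of Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much smoothness is needed to describe stochastic gradient
Langevin dynamics (SGLD), and its generalization error, to order $N$ in the step
size $\eta$. For a dissipative loss with Lipschitz gradient and $6N+2$
derivatives, Li and Gazeau showed that the generalization error after $k$ steps
is that of a modified stationary law, up to $O(\eta^N+e^{-\lambda k\eta})$.
We prove that for every $N\ge2$, only $N$ derivatives are needed, and that with
$n$ samples the remainder is $O((\eta^N+e^{-\lambda k\eta})/n)$, for every batch
size. No H\"older exponent below $N$ suffices. More generally, for losses with
$s\ge2$ derivatives and test functions with $r\ge0$ derivatives, a uniform
expansion of order $N$ holds if and only if $N\le\min\{s,(r+s)/2\}$.
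\end{abstract}

\tableofcontents

\section{Introduction}

Consider a loss $f:\R^d\times\mathcal Z\to\R$, a law $\mathcal D$ on
$\mathcal Z$, and a sample $\z=(z_1,\dots,z_n)\sim\mathcal D^n$. The population
and empirical losses are
\[
 F(x)=\int f(x,z)\,\mathcal D(dz),\qquad F_\z(x)=\frac1n\sum_{i=1}^n f(x,z_i).
\]
Stochastic gradient Langevin dynamics (SGLD) is the Euler scheme, with step size
$\eta$ and minibatch gradients, for the diffusion
\begin{equation}\label{eq:sde}
 dX(t)=-\nabla F_\z(X(t))\,dt+\sqrt{2/\beta}\,dW(t).
\end{equation}
The invariant law of the diffusion is $\rho_\z\propto e^{-\beta F_\z}$. We study
the expected generalization error of the $k$th iterate,
\[
 \gen_k=\E\,[F(X_k)-F_\z(X_k)].
\]
For a data-dependent linear functional $\nu_\z$ we similarly write
$\gen(\nu)=\E\,\nu_\z(F-F_\z)$.

Replacing the law of $X_k$ by $\rho_\z$ costs a bias of order $\eta$.
\citet{LG} replace it by a modified law $\pi^N_\z$, which is a polynomial in
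$\eta$ obtained from weak backward error analysis. When the loss and the test
function both have $6N+2$ derivatives, they bound the approximation error by
$O(\eta^N+e^{-\lambda k\eta})$ and conclude that
\begin{equation}\label{eq:old}
 \gen_k=\gen(\pi^N)+O\big(\eta^N+e^{-\lambda k\eta}\big),
 \qquad \gen(\pi^N)=O(1/n).
\end{equation}
Accuracy $\epsilon$ is then reached with $O(\epsilon^{-1})$ samples and
$O(\epsilon^{-1/N}\log\epsilon^{-1})$ steps.

This leaves two questions. The first is how many derivatives order $N$ really
requires. The second concerns the remainder in \eqref{eq:old}, which does not
decrease with $n$. At a fixed step size it eventually exceeds the main term, so
\eqref{eq:old} does not show that $\pi^N_\z$ predicts the generalization error of
the algorithm. We answer both questions.

\begin{enumerate}[leftmargin=*]
\item If the loss has $s\ge2$ derivatives and the test function has $r\ge0$, the
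approximation holds to every order $N\le\min\{s,(r+s)/2\}$. Thus $6N+2$
derivatives can be replaced by $\max\{N,2\}$. With $2N$ derivatives of the loss,
the test function need only be measurable.
\item The approximation error is itself uniformly stable. With $\max\{N,2\}$
derivatives this gives
\begin{equation}\label{eq:new}
 \gen_k=\gen(\pi^N)+O\Big(\frac{\eta^N+e^{-\lambda k\eta}}{n}\Big).
\end{equation}
\item The thresholds $N\le s$ and $2N\le r+s$ are both necessary, even among
real H\"older exponents. The first is also necessary for \eqref{eq:new}.
\end{enumerate}

Section~\ref{sec:main} states the results, Section~\ref{sec:overview} explains the
method, and Section~\ref{sec:disc} discusses its scope.
Sections~\ref{sec:bea}--\ref{sec:lower} contain the proofs.

\subsection{Related Works}

\citet{RRT} proved that the Gibbs law is $O(1/n)$-stable in the sense of
\citet{BE}. For SGLD itself, \citet{Mou} obtained $O(\sqrt{k\eta}/n)$ for bounded
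Lipschitz losses. Time-independent bounds under dissipativity were later proved
by \citet{FR} and \citet{FF}. \citet{Zhu} used the Markov chain perturbation
theory of \citet{RS} to obtain a time-uniform $O(1/n)$ bound for noisy SGD, at a
given step size and for Lipschitz surrogate losses. The case $N=0$ of
\eqref{eq:new} is a bound of that kind and uses the same perturbation idea. Our
contribution is the higher orders. \citet{Harel} give an $O(\sqrt{\beta/n})$
bound for the diffusion that does not use mixing. These results bound the
generalization error from above, whereas \eqref{eq:new} evaluates it; see
Table~\ref{tb}.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|l|}
\hline
Paper & Derivatives & Generalization error\\ \hline
\citet{FR} & $2$ & $O(n^{-1}\eta^{-1/2}+\eta^{1/2})$\\ \hline
\citet{FF} & $2$ & $O(n^{-1/2})$\\ \hline
\citet{Zhu} & $2$ & $O(n^{-1})$ at given $\eta$, surrogate loss\\ \hline
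\citet{LG} & $6N+2$ & $\gen(\pi^N)+O(\eta^N+e^{-\lambda k\eta})$\\ \hline
This paper ($N\ge2$) & $N$ (optimal) &
 $\gen(\pi^N)+O((\eta^N+e^{-\lambda k\eta})/n)$\\ \hline
\end{tabular}
\caption{Long-time results for dissipative losses. All assume a Lipschitz
gradient, which we count as two derivatives.}\label{tb}
\end{table}

Step-size expansions originate with \citet{TT}, and \citet{BT} allowed measurable
test functions when the coefficients are smooth. Weak backward error analysis in
the form used here is due to \citet{DF}, who work on the torus with smooth
coefficients and the $C^{8N+2}$ norm of the test function. \citet{Kopec} extended
it to $\R^d$. Our use of the Poisson equation follows \citet{MST} and, for SGLD,
\citet{VZT}. Recent work under weaker regularity concerns the leading bias:
\citet{PW} bound it for SGLD with a strongly convex, gradient-Lipschitz
potential, and \citet{Ye} identify it for Lipschitz test functions in a related
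scheme. We know of no earlier result giving the optimal smoothness at every
order. The sources of individual tools are credited where they are used.

\section{Main Results}\label{sec:main}

Put $\jp x=(1+|x|^2)^{1/2}$. For an integer $r\ge0$, let $\|\phi\|_{r,\ell}$ be
the least $C$ such that the weak derivatives of $\phi$ satisfy
$|\de^\alpha\phi(x)|\le C\jp x^\ell$ for $|\alpha|\le r$. The inequality is
required everywhere for $\alpha=0$ and almost everywhere otherwise. Let
$W^r_\ell$ be the space of measurable $\phi$ with $\|\phi\|_{r,\ell}<\infty$. We
write $\z\sim\zb$ for data sets that differ in at most one entry, and $\E_\z$ for
expectation over the algorithm run on $\z$. The loss is jointly measurable.

\begin{assumption}[Regularity of order $s$]\label{as:reg}
For an integer $s\ge2$ and some $\ell,A,M>0$, every $f(\cdot,z)$ satisfies
$\|f(\cdot,z)\|_{s,\ell}\le A$ and has an $M$-Lipschitz gradient.
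\end{assumption}

\begin{assumption}[Dissipativity]\label{as:dis}
For some $m>0$ and $b\ge0$, we have $x\cdot\nabla f(x,z)\ge m|x|^2-b$ for all
$x,z$.
\end{assumption}

The assumptions of \citet{LG} imply these with $s=6N+2$. For $s=2$,
Assumption~\ref{as:reg} asks only for a Lipschitz gradient and bounds on $f$ and
$\nabla f$ at the origin.

Let $w$ be a random probability vector in $\R^n$, independent of the data, with
$\E w_i=1/n$ for each $i$. Put $g_w=\sum_iw_i\nabla f(\cdot,z_i)$. This covers
the full gradient and minibatches of any size, drawn with or without replacement.
SGLD is the chain
\begin{equation}\label{eq:sgld}
 X_{k+1}=X_k-\eta\,g_{w^{(k)}}(X_k)+\sqrt{2\eta/\beta}\,\xi_k,\qquad X_0=x,
\end{equation}
where the $w^{(k)}$ are copies of $w$, the $\xi_k$ are standard Gaussian vectors,
and all are independent.

Fix $\bar\eta<2m/M^2$ and let $0<\eta\le\bar\eta$. A \emph{constant} is a number
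depending only on $d,\beta,s,\ell,A,M,m,b,\bar\eta$. In particular, constants do
not depend on $n,\z,\mathcal D,k,\eta$ or the law of $w$. The recursion
\eqref{eq:mu} below defines linear functionals
$\mu_{0,\z}=\rho_\z,\mu_{1,\z},\dots,\mu_{s-1,\z}$ that do not depend on $\eta$.
We set
\[
 \pi^N_\z=\sum_{0\le j<N}\eta^j\mu_{j,\z}.
\]

\begin{theorem}[Stable Approximation of SGLD]\label{thm:approx}
Under Assumptions~\ref{as:reg} and~\ref{as:dis} there are constants
$C,\lambda,\ell'>0$ with the following property. Let $r,N\ge0$ be integers with
\begin{equation}\label{eq:threshold}
 N\le\min\Big\{s,\frac{r+s}2\Big\}.
\end{equation}
Then $\pi^N_\z$ is defined on $W^r_\ell$, and the error
$\mathcal E_\z(\phi)=\E_\z\phi(X_k)-\pi^N_\z(\phi)$ satisfies
\[
 |\mathcal E_\z(\phi)|+n\,|\mathcal E_\z(\phi)-\mathcal E_{\zb}(\phi)|
 \le C\big(\eta^N+\jp x^{\ell'}e^{-\lambda k\eta}\big)\|\phi\|_{r,\ell}
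\]
for all $k\ge0$, $\phi\in W^r_\ell$ and $\z\sim\zb$.
\end{theorem}

Coefficients of an asymptotic expansion are unique, so the $\mu_{j,\z}$ are those
of weak backward error analysis whenever that theory applies. We omit the term
of degree $N$, which has the size of the error. If $s\ge2N$, then $\pi^N_\z$ has a
signed density and the choice $r=0$ gives a bound in weighted total variation.
For smaller $s$, it is in general a Schwartz distribution.

\begin{theorem}[Expansion of the Generalization Error]\label{thm:gen}
Under the same assumptions, the numbers $\gamma_{j,n}=n\gen(\mu_j)$, $0\le j<s$,
satisfy $|\gamma_{j,n}|\le C$. For all integers $0\le N\le s$, $n\ge1$ and $k\ge0$,
\[
 \Big|\gen_k-\frac1n\sum_{0\le j<N}\gamma_{j,n}\eta^j\Big|
 \le\frac Cn\big(\eta^N+\jp x^{\ell'}e^{-\lambda k\eta}\big).
\]
\end{theorem}

In the next statement, constants may also depend on $x$. Let
$\rho_*\propto e^{-\beta F}$ and
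$\mathcal V=\int\Var_{\rho_*}(f(\cdot,z)-F)\,\mathcal D(dz)$. This is a version of
the functional variance of \citet{Wat}.

\begin{corollary}[Runtime Complexity]\label{cor:run}
Under the same assumptions, there are constants $c,C>0$ such that:
\begin{enumerate}[label=(\alph*)]
\item If $n\ge C/\epsilon$, then $|\gen_k|\le\epsilon$ for all $k\ge0$ and
$\eta\le\bar\eta$.
\item If $0<\epsilon\le1/2$, $\eta=c\,\epsilon^{1/s}$ and
$k\ge C\epsilon^{-1/s}\log(1/\epsilon)$, then
$|\gen_k-\gen(\pi^s)|\le\epsilon/n$ for every $n$.
\item $|n\gen_k-\beta\mathcal V|\le C(n^{-1/2}+\eta+e^{-\lambda k\eta})$.
\end{enumerate}
\end{corollary}

Under the hypotheses of \citet{LG}, part (b) improves the exponent $1/N$ to
$1/(6N+2)$ and the accuracy from $\epsilon$ to $\epsilon/n$. Part (c) shows that
the order $1/n$ is attained whenever $\mathcal V>0$.

Our last result shows that no choice of coefficients can do better. Let $\pi_\z$
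be the stationary law of \eqref{eq:sgld}, which depends on $\eta$. Say that a
function $H$ on $(0,\bar\eta]$ has an \emph{$(N,C)$-expansion} if
$|H(\eta)-p(\eta)|\le C\eta^N$ on $(0,\bar\eta]$ for some polynomial $p$ of degree
at most $N$. Letting $k\to\infty$ in the theorems above gives such expansions for
$\pi_\z(\phi)$ and $n\gen(\pi)$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $s\ge2$ and $r\ge0$ be real, and let $N$ be an integer. Take $d=\beta=1$,
$\mathcal Z=\{-1,1\}\times[1,\infty)$ and
\[
 f(x,(\sigma,\omega))=\tfrac12x^2+\sigma\omega^{-s}\cos\omega x .
\]
Let $0<\bar\eta<1/4$ and $C<\infty$ be arbitrary.
\begin{enumerate}[label=(\alph*)]
\item If $N>\min\{s,(r+s)/2\}$, then for every $n$ and every law of $w$ there are
a data set $\z$ and a test function $\phi$, equal to $x^2$ or to some
$\omega^{-r}\cos\omega x$ with $\omega\ge1$, such that $\pi_\z(\phi)$ has no
$(N,C)$-expansion.
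\item If $N>s$ and full gradients are used, there is a law $\mathcal D$ such that
$n\gen(\pi)$ has no $(N,C)$-expansion for any $n$. For $n=1$, a single
$\mathcal D$ works for all $C$.
\end{enumerate}
\end{theorem}

This loss has $M=2$ and $m=b=1/2$. The functions $f(\cdot,z)-x^2/2$ are uniformly
bounded in the H\"older space $C^s$, and the functions $\omega^{-r}\cos\omega x$
are uniformly bounded in $C^r$. In particular, condition \eqref{eq:threshold} is
necessary for Theorem~\ref{thm:approx}.

\section{Proof Overview}\label{sec:overview}

Replacing $(f,\eta)$ by $(\beta f,\eta/\beta)$ reduces everything to $\beta=1$
and preserves the condition on $\bar\eta$. We assume $\beta=1$ here and in
Section~\ref{sec:bea}. For general $\beta$, the $j$th coefficient acquires a
factor $\beta^{-j}$. We usually drop the subscript $\z$.

\subsection{Construction of the Modified Law}\label{sec:constr}

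The transition operator of SGLD factors as
\[
 P=TS,\qquad S=e^{\eta\Delta},\qquad T\psi(x)=\E\,\psi(x-\eta g_w(x)).
\]
Stationarity reads $\pi=ST^*\pi$. Introduce the generating function of the
Bernoulli numbers $B_i$, and its Taylor remainders:
\[
 B(t)=\frac t{e^t-1}=\sum_{0\le i<J}\frac{B_i}{i!}t^i+t^Jq_J(t),
 \qquad Q_J=q_J(-\eta\Delta),\quad J\ge0 .
\]
In Fourier variables, with $t=\eta|\xi|^2$, stationarity says
$\widehat{T^*\pi}=e^t\widehat\pi$. Hence
$B(t)(\widehat{T^*\pi}-\widehat\pi)=t\widehat\pi$, that is,
\begin{equation}\label{eq:exact}
 \Delta\pi+\eta^{-1}Q_0(T^*\pi-\pi)=0 .
\end{equation}
\citet{DF} use $B$ as a formal series in the modified generator. Applied to the
Laplacian alone, it is a smoothing operator, and \eqref{eq:exact} is an exact
elliptic equation. It shows that $\pi$ has $s$ derivatives, uniformly in $\eta$.

Let $L_0=L=\Delta-\nabla F_\z\cdot\nabla$ and $a_\alpha=\E_\z(-g_w)^\alpha$.
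Expanding the transpose of \eqref{eq:exact} in $\eta$ produces the operators
\begin{equation}\label{eq:Lj}
 L_j=\sum_{\substack{i\ge0,\ |\alpha|\ge1\\ i+|\alpha|=j+1}}
 \frac{B_i}{i!\,\alpha!}\,a_\alpha\,\de^\alpha(-\Delta)^i,\qquad j\ge1 .
\end{equation}
The order of $L_j$ is at most $2j+1$, and its coefficients involve only first
derivatives of the loss. Let $R$ be the solution operator of the Poisson equation
$LR\phi=\phi-\rho(\phi)$ given by Lemma~\ref{lem:poisson}. We define
\begin{equation}\label{eq:mu}
 \mu_0=\rho,\qquad \mu_j(\phi)=-\sum_{i=1}^j\mu_{j-i}(L_iR\phi).
\end{equation}

Remainders are pairings of $a_\alpha\pi$ with derivatives of $\nabla R\phi$. For
$r<s$, these two factors have $s-1$ and $r+1$ derivatives. Working in Sobolev
spaces of negative order lets us spend all $r+s$ of them, each for a factor
$\sqrt\eta$. For $r=s$, the regularity of $\nabla R\phi$ stops at $s$, and the
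count gives only $\eta^{s-1/2}$. The last half order comes from a cancellation.
Because the drift is a gradient, the worst term is, up to commutators, the
quadratic form of an antisymmetric operator.

\subsection{Generalization Bound}

\citet{LG} prove stability of the coefficients $\mu_j$. We also need it for the
remainder. We therefore carry out the whole argument in a norm that measures both
the size of an object and $n$ times its change when one sample is replaced.
Bounded multilinear operations respect this norm, so only a few basic objects
need a separate estimate.

\section{Discussion}\label{sec:disc}

\noindent\textbf{On the Constants.}
As in \citet{LG}, our constants involve a mixing rate and can be exponentially
large in $\beta$ and $d$. The optimality claims concern smoothness and the order
in $\eta$. Dependence on $\bar\eta$ cannot be avoided: for $f=x^2/2$, the
stationary variance $2/(\beta(2-\eta))$ diverges as $\eta\uparrow2m/M^2=2$.

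\medskip
\noindent\textbf{On Extrapolation.}
Since $\pi^N_\z$ has degree less than $N$ in $\eta$, a fixed linear combination of
its values at $\eta,\eta/2,\dots,\eta/N$ equals $\rho_\z$. Richardson--Romberg
extrapolation of SGLD therefore has stationary bias $O(\eta^N)$ under
\eqref{eq:threshold}. For example, second order needs only Lipschitz gradients of
the loss and the test function.

\medskip
\noindent\textbf{On Other Schemes.}
Equation \eqref{eq:exact} uses the factorization $P=TS$. Our results cover
\eqref{eq:sgld}, and we make no claim about the implicit and Runge--Kutta schemes
also mentioned by \citet{LG}.

\section{Weak Backward Error Analysis: Proof of Theorem~\ref{thm:approx}}
\label{sec:bea}

We first state the intermediate results and deduce the theorem. Their proofs
follow in the subsections. Constants may now also depend on the indices of the
spaces and operators involved.

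For $r\in\mathbb Z$ and $p\in\R$, let $H^r_p$ be the space of distributions $u$
with $\jp x^{-p}u$ in the Sobolev space $H^r(\R^d)$. Define $L^q_p$ in the same
way. The dual of $H^r_p$ is $H^{-r}_{-p}$ under the pairing $(u,v)=\int uv$. Put
$G=(1-\Delta)^{-1}$. We use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item $\de_i$ maps $H^r_p$ to $H^{r-1}_p$. For $j\ge0$ and $1\le q\le2$, the
inclusions $W^j_p\subset H^j_{p+d}$, $H^{j+d}_p\subset W^j_p$ and
$L^2_p\subset L^q_{p+d}$ are bounded.
\item Multiplication $W^j_{p'}\times H^r_p\to H^r_{p+p'}$ is bounded for
$|r|\le j$, by the Leibniz rule and duality.
\item On $H^r_p$ and $L^q_p$, translation by $y$ has norm at most $C\jp y^{|p|}$.
Hence convolution with $\kappa$ has norm at most $C\int\jp y^{|p|}|\kappa(y)|\,dy$.
\item $G$ maps $H^r_p$ to $H^{r+2}_p$. Both $G$ and $\de_iG$ map $L^q_p$ to
$L^{q'}_p$ when $1/q'=1/q-1/(2d)\ge0$. This is Young's inequality, since their
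kernels lie in $L^{2d/(2d-1)}$ and decay exponentially.
\end{enumerate}

\begin{definition}[Stable Families]
A family $y=(y_\z)$ in a normed space is \emph{stable} if
\[
 \sup_\z\|y_\z\|+n\sup_{\z\sim\zb}\|y_\z-y_{\zb}\|
\]
is at most a constant. We write $y=\Ost(\delta)$ if $y/\delta$ is stable. For
$Y\in\{H^r,W^r,L^q\}$, the family is \emph{stable in $Y_\pol$} if it is stable in
$Y_p$ for some constant $p$. It is \emph{stable in $Y_\dec$} if it is stable in
$Y_p$ for every $p\in\R$.
\end{definition}

A bounded, data-independent multilinear map sends stable arguments to a stable
value, as one sees by changing one argument at a time. We use this throughout.
When a statement assumes a stable input, its constants may depend on the bound
and the weight of that input. A bar marks an object built from $\zb\sim\z$.

\begin{lemma}[Coefficients]\label{lem:coef}
$F_\z$ is stable in $W^s_\pol$, each $a_\alpha$ is stable in $W^{s-1}_\pol$, and
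$\rho$ is stable in $H^s_\dec$.
\end{lemma}

\begin{lemma}[Multipliers]\label{lem:mult}
The operators $Q_J$, $\sqrt\eta\,\de_iQ_J$ and $\eta^{|\alpha|/2}\de^\alpha Q_0$
are bounded on each $H^r_p$ and $L^q_p$, uniformly in $\eta\le\bar\eta$. The
commutator $[\de_iQ_J,v]h=\de_iQ_J(vh)-v\,\de_iQ_Jh$ satisfies
\begin{equation}\label{eq:comm}
 \|[\de_iQ_J,v]h\|_{L^2_{p+p'}}\le C\|v\|_{H^1_p}\|h\|_{L^\infty_{p'}} .
\end{equation}
\end{lemma}

\begin{proposition}[Ergodicity and Gradient Estimates]\label{prop:erg}
The chain has a unique invariant law $\pi$. For each even $p\ge2$ there are
constants $C,\lambda>0$ such that $\pi(\jp\cdot^p)\le C$ and, when
$\|\phi\|_{0,p}\le1$,
\begin{equation}\label{eq:erg}
 \|P^k\phi-\pi(\phi)\|_{0,p}\le Ce^{-\lambda k\eta},\qquad
 \|\nabla SP^k\phi\|_{0,p}\le\frac{Ce^{-\lambda k\eta}}{\sqrt{(k+1)\eta}} .
\end{equation}
The semigroup $\mathcal P_t$ of \eqref{eq:sde} likewise satisfies
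\begin{equation}\label{eq:ergc}
 \|\mathcal P_t\phi-\rho(\phi)\|_{0,p}\le Ce^{-\lambda t},\qquad
 \|\nabla\mathcal P_t\phi\|_{L^\infty_p}\le Ct^{-1/2}e^{-\lambda t}.
\end{equation}
\end{proposition}

\begin{lemma}[Stability of the Chain]\label{lem:chain}
$\pi$ is stable in $L^1_\dec$. If $p\ge2$ is even, $\phi$ does not depend on the
data and $\|\phi\|_{0,p}\le1$, then
$P^k\phi(x)-\pi(\phi)=\Ost(\jp x^{p+2}e^{-\lambda k\eta})$ for a constant
$\lambda>0$.
\end{lemma}

\begin{proposition}[Modified Equation]\label{prop:reg}
Let $K=3s+d+2$. Then
\begin{equation}\label{eq:mod}
 \Delta\pi+\sum_{1\le|\alpha|\le K}\frac{\eta^{|\alpha|-1}}{\alpha!}
 (-\de)^\alpha Q_0(a_\alpha\pi)=\eta^s\mathcal R,
\end{equation}
and both $\mathcal R$ and $\pi$ are stable in $H^s_\dec$.
\end{proposition}

\begin{lemma}[Poisson Equation]\label{lem:poisson}
For each $\z$ there is a linear map $R$ on $\bigcup_pH^{-s}_p$, independent of
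$\eta$, with $LR\phi=\phi-\rho(\phi)$. If $-s\le r\le s-1$ and $\phi$ is stable in
$H^r_\pol$, then $R\phi$ is stable in $H^{r+2}_\pol$.
\end{lemma}

\begin{lemma}[Cancellation]\label{lem:cancel}
If $\phi$ is stable in $H^s_\pol$ and $u=R\phi$, then
\[
 \sum_{i=1}^d\big(\pi\,\de_iF_\z,\ \de_iQ_s(-\Delta)^su\big)=\Ost(1).
\]
\end{lemma}

\begin{proposition}[Stationary Expansion]\label{prop:exp}
Let $-s\le r\le s$ and let $\phi$ be stable in $H^r_\pol$. Then $\mu_j(\phi)$ is
well defined and stable for $0\le 2j<r+s$, and
\[
 \pi(\phi)=\sum_{0\le2j<r+s}\eta^j\mu_j(\phi)+\Ost\big(\eta^{(r+s)/2}\big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
By linearity, assume $\|\phi\|_{r,\ell}\le1$. Put $r'=2N-s$. Condition
\eqref{eq:threshold} gives $-s\le r'\le\min\{r,s\}$, so by (F1) the constant
family $\phi$ is stable in $H^{r'}_\pol$. Proposition~\ref{prop:exp} yields
$\pi(\phi)-\pi^N(\phi)=\Ost(\eta^N)$. Add the estimate of Lemma~\ref{lem:chain}
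for an even $p\ge\ell$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:coef} and~\ref{lem:mult}}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
The claim for $F_\z$ is immediate. If $\z$ and $\zb$ differ in entry $i$, then
\begin{equation}\label{eq:gdiff}
 g_w-\bar g_w=w_i\big(\nabla f(\cdot,z_i)-\nabla f(\cdot,\bar z_i)\big),
 \qquad \E w_i=1/n .
\end{equation}
The Leibniz rule bounds $g_w^\alpha$ by $C$, and $g_w^\alpha-\bar g_w^\alpha$ by
$Cw_i$, in $W^{s-1}_{|\alpha|\ell}$. Taking expectations proves the claim for
$a_\alpha$.

Integrating the gradient along rays shows that every average $U$ of the losses
satisfies
\begin{equation}\label{eq:quad}
 c|x|^2-C\le U(x)\le C\jp x^2,\qquad\text{hence}\qquad
 \frac{e^{-U(x)}}{\int e^{-U}}\le Ce^{-c|x|^2}.
\end{equation}
Let $D=F_{\zb}-F_\z$ and $\rho^\theta\propto e^{-F_\z-\theta D}$ for
$\theta\in[0,1]$. By \eqref{eq:quad} and the chain rule, $\rho^\theta$ is bounded
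in every $H^s_p$. Finally,
$\de_\theta\rho^\theta=-\rho^\theta\cdot(D-\rho^\theta(D))$ and
$\|D\|_{s,\ell}\le2A/n$. Integrate in $\theta$ and use (F2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
The symbol $q_0(|\xi|^2)$ is a Schwartz function. For $J\ge1$, the function $q_J$
is smooth on $[0,\infty)$. It equals $t^{-J}B(t)$ plus a linear combination of
$t^{-1},\dots,t^{-J}$. Thus both $\sigma=q_J(|\xi|^2)$ and
$\sigma=\xi_iq_J(|\xi|^2)$ satisfy
$|\de^\gamma\sigma|\le C_\gamma\jp\xi^{-1-|\gamma|}$ for all $\gamma$.

Decompose $\sigma$ dyadically. By integration by parts, the piece at frequency
$2^j$, $j\ge0$, has a kernel bounded by $C_p2^{-j}2^{jd}\jp{2^jy}^{-p}$ for every
$p$. Summing over $j$, the kernel $\kappa$ of $q_J(-\Delta)$ satisfies
$\int\jp y^p(|\kappa|+|\nabla\kappa|)<\infty$ for every $p$. The kernel of $Q_J$
is $\kappa_\eta(y)=\eta^{-d/2}\kappa(y/\sqrt\eta)$, so (F3) gives the operator
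bounds.

For \eqref{eq:comm} we use the argument of \citet{Fri} and \citet{DL}. We have
\[
 [\de_iQ_J,v]h(x)=\int\de_i\kappa_\eta(y)\,\big(v(x-y)-v(x)\big)\,h(x-y)\,dy .
\]
Here $\|v(\cdot-y)-v\|_{L^2_p}\le C|y|\jp y^{|p|}\|v\|_{H^1_p}$, and
$\int|y|\jp y^{|p|+|p'|}|\nabla\kappa_\eta|\le C$ by scaling. Minkowski's
inequality finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:erg}}

\textbf{Step 1. Moments.}
Let $V=\jp\cdot^p$ and $y=x-\eta g_w(x)$. Dissipativity and $|g_w|\le M|x|+C$ give
\[
 |y|^2\le\big(1-\eta(2m-\bar\eta M^2)\big)|x|^2+C\eta\jp x .
\]
So $\jp y^2\le(1-c\eta)\jp x^2+C\eta$ for a constant $0<c<1/\bar\eta$. Convexity
of $t^{p/2}$ gives $V(y)\le(1-c\eta)V(x)+C\eta$. Since $V$ is a polynomial,
\[
 SV\le V+C\eta\jp\cdot^{p-2}\le(1+c\eta/2)V+C\eta .
\]
Therefore $PV\le(1-c\eta/2)V+C\eta$, and
\begin{equation}\label{eq:lyap}
 P^kV\le e^{-ck\eta/2}V+C_0 .
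\end{equation}

\medskip\noindent
\textbf{Step 2. Change of measure.}
We use the coupling of \citet{ATW}; see \citet{AC} for discrete time. Fix $k\ge1$
and $y\in\R^d$, and condition on the minibatches. Put $Y_i=X_i+(1-i/k)(y-x)$, so
that $Y_0=y$ and $Y_k=X_k$. Then $Y$ obeys \eqref{eq:sgld} with $\xi_i$ replaced by
$\xi_i+h_i$, where
\[
 \sqrt{2\eta}\,h_i=\eta\big(g_{w^{(i)}}(Y_i)-g_{w^{(i)}}(X_i)\big)-\frac{y-x}k,
 \qquad
 \sum_{i<k}|h_i|^2\le\Gamma:=\frac{(1+Mk\eta)^2|x-y|^2}{2k\eta}.
\]
Each $h_i$ is determined before $\xi_i$ is drawn. Hence
$Z=\exp(-\sum h_i\cdot\xi_i-\frac12\sum|h_i|^2)$ satisfies
\[
 \E Z=1,\qquad \E Z^2\le e^\Gamma,\qquad P^k\phi(y)=\E[Z\phi(X_k)].
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:grad}
 |P^k\phi(y)-P^k\phi(x)|\le(e^\Gamma-1)^{1/2}\,(P^k\phi^2(x))^{1/2}.
\end{equation}
Also, $P^k(x,\cdot)$ and $P^k(y,\cdot)$ have common mass at least
$\E\min\{Z,1\}\ge(1+e^\Gamma)^{-1}$. The last inequality is Cauchy--Schwarz
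applied to $1=\E[\min\{Z,1\}\max\{Z,1\}]$.

\medskip\noindent
\textbf{Step 3. Convergence.}
We use Harris' theorem in the following form \citep[see][]{HM}. Suppose a Markov
kernel $\Pi$ satisfies $\Pi V\le V/4+C_0$, and $\Pi(x,\cdot),\Pi(y,\cdot)$ have
common mass at least $\delta>0$ whenever $V(x)+V(y)\le8C_0$. Then $\Pi$ has a
unique invariant law $\pi$, with $\pi(V)\le2C_0$, and
$|\Pi^j\phi-\pi(\phi)|\le C\vartheta^jV$ whenever $|\phi|\le V$. Here $C$ and
$\vartheta<1$ depend only on $C_0$ and $\delta$. Indeed, a maximal coupling
contracts the metric
$\mathbf 1_{x\ne y}\{2+\frac{\delta}{2C_0}(V(x)+V(y))\}$.

Apply this to $\Pi=P^{k_0}$ with $k_0=\lceil 4/(c\eta)\rceil$. As $k_0\eta$ is
bounded above and below by positive constants, Step 2 provides a constant
$\delta$. By uniqueness, $\pi$ is invariant for $P$. With \eqref{eq:lyap} for the
remaining steps, we obtain the first bound in \eqref{eq:erg}.

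Step 2 also applies to $SP^j$, which is a chain of $j+1$ steps whose first step
has no drift. For $j\eta\le1$, let $y\to x$ in \eqref{eq:grad} and use Step 1 with
exponent $2p$. This gives
\[
 \|\nabla SP^j\psi\|_{0,p}\le C((j+1)\eta)^{-1/2}\|\psi\|_{0,p}.
\]
Take $j=\min\{k,\lfloor1/\eta\rfloor\}$ and $\psi=P^{k-j}\phi-\pi(\phi)$. After
decreasing $\lambda$, the second bound follows.

For the diffusion, $LV\le-cV+C$ replaces Step 1. Girsanov's theorem for
$Y(\tau)=X(\tau)+(1-\tau/t)(y-x)$ gives Step 2 with $t$ in place of $k\eta$.
Step 3 then proves \eqref{eq:ergc}. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

We use the telescoping identity of Markov chain perturbation theory
\citep{RS,Zhu}. Put $\psi_j=(P-\bar P)P^j\phi=(T-\bar T)SP^j\phi$. The mean value
theorem, \eqref{eq:gdiff} and \eqref{eq:erg} give
\[
 \|\psi_j\|_{0,p+1}\le\frac{C\eta}n\,\|\nabla SP^j\phi\|_{0,p}
 \le\frac Cn\,\frac{\eta\,e^{-\lambda j\eta}}{\sqrt{(j+1)\eta}} .
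\]
These bounds sum to at most $C/n$. Telescoping,
\[
 P^k\phi-\bar P^k\phi=\sum_{j<k}\bar P^{k-1-j}\psi_j,\qquad
 \pi(\phi)-\bar\pi(\phi)=\sum_{j\ge0}\bar\pi(\psi_j).
\]
The law $\pi=ST^*\pi$ has a density. Taking the supremum over $\phi$ in the second
identity shows that it is stable in $L^1_{-p}$.

The difference of the two right-hand sides is
\[
 \sum_{j<k}\big(\bar P^{k-1-j}\psi_j-\bar\pi(\psi_j)\big)
 -\sum_{j\ge k}\bar\pi(\psi_j).
\]
Choose $\lambda$ valid for both weights $p$ and $p+2$. By \eqref{eq:erg}, the
first sum is at most $Cn^{-1}\jp x^{p+2}\sqrt{k\eta}\,e^{-\lambda k\eta}$ in
absolute value. The second is at most $Cn^{-1}e^{-\lambda k\eta/2}$. Together with
\eqref{eq:erg}, this proves the lemma with rate $\lambda/2$. \qed

\subsection{Proof of Proposition~\ref{prop:reg}}

\textbf{Step 1. The remainder.}
The measure $T^*\pi$ has all moments. So $\pi=ST^*\pi$ is a Schwartz function, and
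the derivation of \eqref{eq:exact} is valid. Taylor's formula gives
\[
 T\psi-\psi=\sum_{1\le|\alpha|\le K}\frac{\eta^{|\alpha|}}{\alpha!}
 a_\alpha\de^\alpha\psi+\eta^{K+1}\sum_{|\alpha|=K+1}T_\alpha\de^\alpha\psi,
\]
where
\[
 T_\alpha\psi(x)=\frac{K+1}{\alpha!}\int_0^1(1-\theta)^K\,
 \E\big[(-g_w(x))^\alpha\,\psi(x-\theta\eta g_w(x))\big]\,d\theta .
\]
Substituting in \eqref{eq:exact} yields \eqref{eq:mod} with
\[
 \eta^s\mathcal R=-\eta^K\sum_{|\alpha|=K+1}(-\de)^\alpha Q_0T_\alpha^*\pi .
\]
For $p\ge0$, linear growth of the gradients and \eqref{eq:gdiff} give
\[
 \|T_\alpha\psi\|_{0,p+K+1}+n\|(T_\alpha-\bar T_\alpha)\psi\|_{0,p+K+2}
 \le C\|\psi\|_{1,p}\le C\|\psi\|_{H^{d+1}_p}.
\]
By Lemma~\ref{lem:chain} and duality, $T_\alpha^*\pi$ is stable in
$H^{-d-1}_\dec$. By Lemma~\ref{lem:mult}, the operator
$\de^\alpha Q_0:H^{-d-1}_p\to H^s_p$ has norm at most $C\eta^{-(K+s+d+2)/2}$ for
every $p$. Since $K-(K+s+d+2)/2=s$, the family $\mathcal R$ is stable in
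$H^s_\dec$.

\medskip\noindent
\textbf{Step 2. Regularity.}
Rewrite \eqref{eq:mod} as
\[
 \pi=G\pi+\sum_{1\le|\alpha|\le K}\frac{\eta^{|\alpha|-1}}{\alpha!}
 (-\de)^\alpha Q_0G(a_\alpha\pi)-\eta^sG\mathcal R .
\]
By Lemma~\ref{lem:mult}, each $\eta^{|\alpha|-1}\de^\alpha Q_0G$ is some $\de_iG$
followed by a uniformly bounded operator. The last term is stable in $H^s_\dec$,
and hence in $L^q_\dec$ for $1\le q\le2$.

Start from stability of $\pi$ in $L^1_\dec$. By (F4), each use of the identity
lowers $1/q$ by $1/(2d)$, so $d$ uses give stability in $L^2_\dec$. Next, if $\pi$
is stable in $H^j_\dec$ with $0\le j\le s-1$, then so is $a_\alpha\pi$, by (F2).
The identity then gives stability in $H^{j+1}_\dec$. After $s$ such steps we reach
$H^s_\dec$. \qed

\subsection{Proof of Lemma~\ref{lem:poisson}}

By (F2), $Lv$ is defined for $v\in H^{2-s}_p$. For such $v$ we have $\rho(Lv)=0$,
because $\nabla\rho=-\rho\nabla F_\z$.

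\medskip\noindent
\textbf{Step 1. Locally bounded data.}
For $\psi\in L^\infty_p$, with $p\ge2$ even, put
\[
 R_0\psi(x)=-\int_0^\infty\big(\mathcal P_t\psi(x)-\mathcal P_t\psi(0)\big)\,dt .
\]
By \eqref{eq:ergc}, $\|R_0\psi\|_{1,p+1}\le C\|\psi\|_{L^\infty_p}$. The Kolmogorov
equation $L\int_0^\tau\mathcal P_t\psi\,dt=\mathcal P_\tau\psi-\psi$ holds in
distributions. Letting $\tau\to\infty$ gives $LR_0\psi=\psi-\rho(\psi)$.

If $v\in W^1_{p'}$ and $Lv=0$, pairing with $\rho v$ gives
$\int|\nabla v|^2\rho=0$. Thus $R_0\psi$ is the only solution in
$\bigcup_{p'}W^1_{p'}$ that vanishes at the origin. For $u=R_0\psi$ and
$\bar u=\bar R_0\bar\psi$, it follows that
\[
 u-\bar u=R_0\big(\psi-\bar\psi+\nabla(F_\z-F_{\zb})\cdot\nabla\bar u\big).
\]
Hence $R_0\psi$ is stable in $W^1_\pol$ whenever $\psi$ is stable in
$L^\infty_\pol$.

\medskip\noindent
\textbf{Step 2. Distributional data.}
Let $\mathcal K=(1-\nabla F_\z\cdot\nabla)G$, so that $LG=\mathcal K-1$. By (F2)
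and (F4), $\mathcal K$ takes stable families in $H^j_\pol$ to stable families in
$H^{j+1}_\pol$ for $-s\le j\le-1$. It also lowers $1/q$ by $1/(2d)$ in the scale
$L^q_\pol$. So if $\phi$ is stable in $H^{-s}_\pol$, then $\mathcal K^{s+d}\phi$ is
stable in $L^\infty_\pol$. Define
\[
 R=R_0\mathcal K^{s+d}-G\sum_{0\le j<s+d}\mathcal K^j .
\]
Then $u=R\phi$ is stable in $H^{2-s}_\pol$, and $Lu-\phi$ is a constant function.
Since $\rho(Lu)=0$, its value is $-\rho(\phi)$.

\medskip\noindent
\textbf{Step 3. Regularity.}
Let $\phi$ be stable in $H^r_\pol$. We have
\[
 u=G\big(u-\nabla F_\z\cdot\nabla u-\phi+\rho(\phi)\big).
\]
If $u$ is stable in $H^j_\pol$ with $2-s\le j\le r+1$, then $|j-1|\le s-1$. So the
argument of $G$ is stable in $H^{j-1}_\pol$, and $u$ is stable in $H^{j+1}_\pol$.
Iterating gives $H^{r+2}_\pol$. \qed

\subsection{Proof of Lemma~\ref{lem:cancel}}

Write $Q=Q_s$ and $v_j=\de_ju$. By Lemma~\ref{lem:poisson} with $r=s-1$, each $v_j$
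is stable in $H^s_\pol$. For fixed $\eta$, the operator $\de_iQ$ is bounded on all
our spaces, so every pairing below is defined. Integrating by parts $s-1$ times,
the sum in the lemma becomes
\[
 -\sum_{|\gamma|=s-1}\frac{(s-1)!}{\gamma!}\,I_\gamma,\qquad
 I_\gamma=\sum_i\big(\de^\gamma(\pi\,\de_iF_\z),\ \de_iQ\,\de^\gamma\Delta u\big).
\]
Fix $\gamma$ and put $h_i=\de_i\de^\gamma F_\z$, which is stable in
$L^\infty_\pol$. Since $\Delta u=\sum_jv_j\de_jF_\z+\phi-\rho(\phi)$, the Leibniz
rule gives
\[
 \de^\gamma(\pi\,\de_iF_\z)=\pi h_i+\psi_i,\qquad
 \de^\gamma\Delta u=\sum_jv_jh_j+\psi .
\]
In every term of $\psi_i$ and $\psi$, each of $F_\z,\pi,v_j,\phi$ carries at most
$s-1$ derivatives. Hence $\psi_i$ is stable in $H^1_\dec$ and $\psi$ is stable in
$H^1_\pol$. In any pairing that contains one of them, we can move $\de_i$ onto it
and use the uniform bound on $Q$. This, followed by \eqref{eq:comm}, gives
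\[
 I_\gamma=\sum_{i,j}\big(\pi h_i,\ \de_iQ(v_jh_j)\big)+\Ost(1)
 =\sum_{i,j}\int\pi v_jh_i\,\de_iQh_j+\Ost(1).
\]
The field $(h_i)$ is a gradient, so $\de_ih_j=\de_jh_i$ as distributions.
Therefore
\[
 I_\gamma=\sum_{i,j}Y_{ij}+\Ost(1),\qquad Y_{ij}=\int\pi v_jh_i\,\de_jQh_i .
\]
The kernel of $\de_jQ$ is odd, so this operator is antisymmetric. Thus
\begin{align*}
 0&=\big(\pi h_i,\ \de_jQ(v_jh_i)\big)+\big(\de_jQ(\pi h_i),\ v_jh_i\big)\\
  &=2Y_{ij}+\big(\pi h_i,\ [\de_jQ,v_j]h_i\big)+\big([\de_jQ,\pi]h_i,\ v_jh_i\big).
\end{align*}
The last two terms are stable by \eqref{eq:comm}. Hence $Y_{ij}=\Ost(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:exp}}

Put $\nu=r+s$, $\nu'=\min\{\nu,2s-1\}$ and $u=R\phi$. By Lemma~\ref{lem:poisson},
$u$ is stable in $H^{\nu'+2-s}_\pol$, and in particular in $H^{r+1}_\pol$.

\medskip\noindent
\textbf{Step 1. The coefficients.}
If $2\le2i<\nu$, then $1-s\le r-2i\le s-2$. As $L_i$ has order at most $2i+1$,
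(F2) shows that
\begin{equation}\label{eq:Liu}
 L_iu\ \text{ is stable in }H^{r-2i}_\pol .
\end{equation}
Moreover, $2j<r+s$ implies $2(j-i)<(r-2i)+s$. Induction on $j$ in \eqref{eq:mu},
for all $r$ at once, proves the claim about $\mu_j(\phi)$. The case $j=0$ is
Lemma~\ref{lem:coef}.

\medskip\noindent
\textbf{Step 2. Expansion of the modified equation.}
For $\nu\ge1$ we claim that
\begin{equation}\label{eq:key}
 \sum_{0\le2j<\nu}\eta^j\pi(L_ju)=\Ost(\eta^{\nu/2}).
\end{equation}
Pairing \eqref{eq:mod} with $u$ gives
\[
 \pi(\Delta u)+\sum_{1\le|\alpha|\le K}\frac{\eta^{|\alpha|-1}}{\alpha!}
 (a_\alpha\pi,\ \de^\alpha Q_0u)=\Ost(\eta^s),
\]
and $s\ge\nu/2$. For each $\alpha$, put $l=|\alpha|-1$ and let $J\ge0$ be the
least integer with $2(l+J)\ge\nu$. Insert
\[
 Q_0=\sum_{0\le i<J}\frac{B_i}{i!}(-\eta\Delta)^i+(-\eta\Delta)^JQ_J .
\]
By \eqref{eq:Lj}, the polynomial parts and $\pi(\Delta u)$ add up to the left side
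of \eqref{eq:key}. It remains to estimate
\[
 \mathcal I_\alpha=\eta^{l+J}\big(a_\alpha\pi,\ \de^\alpha(-\Delta)^JQ_Ju\big).
\]
The factor $a_\alpha\pi$ is stable in $H^{s-1}_\dec$. Derivatives of $u$ of order
at most $\nu'+1$ are stable in $H^{1-s}_\pol$. So the number of derivatives that
the pairing cannot absorb is $\tau=\max\{0,\,l+2J-\nu'\}$.

If $\tau=0$, then $\mathcal I_\alpha=\Ost(\eta^{l+J})=\Ost(\eta^{\nu/2})$.

If $\tau>0$, we place these $\tau$ derivatives on $Q_J$, at a cost of
$\eta^{-\tau/2}$. Lemma~\ref{lem:mult} permits this for any $\tau$ when $J=0$, and
for $\tau=1$ when $J\ge1$. No other case occurs. Indeed, if $J\ge1$, then $2(l+J)$
is the least even integer that is at least $\nu$, so $2(l+J)\le\nu'+1$. We obtain
\[
 \mathcal I_\alpha=\Ost(\eta^{l+J-\tau/2})=\Ost(\eta^{(l+\nu')/2}).
\]
This is $\Ost(\eta^{\nu/2})$ unless $l=0$ and $\nu=2s$. In that case $J=s$, and
the coefficients $a_\alpha$ with $|\alpha|=1$ are the functions $-\de_iF_\z$.
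Lemma~\ref{lem:cancel} then gives
$\sum_{|\alpha|=1}\mathcal I_\alpha=\Ost(\eta^s)$. This proves \eqref{eq:key}.

\medskip\noindent
\textbf{Step 3. Induction on $r$.}
For $r=-s$ the claim is $\pi(\phi)=\Ost(1)$, which follows from
Proposition~\ref{prop:reg}. For $r>-s$ we have $\pi(L_0u)=\pi(\phi)-\rho(\phi)$.
By \eqref{eq:key}, \eqref{eq:Liu} and the induction hypothesis at $r-2i$,
\begin{align*}
 \pi(\phi)&=\rho(\phi)-\sum_{2\le2i<\nu}\eta^i\pi(L_iu)+\Ost(\eta^{\nu/2})\\
 &=\rho(\phi)-\sum_{2\le2i<\nu}\ \sum_{0\le2j<\nu-2i}\eta^{i+j}\mu_j(L_iu)
 +\Ost(\eta^{\nu/2}).
\end{align*}
Collecting powers of $\eta$ and using \eqref{eq:mu} completes the proof. \qed

\section{Uniform Stability: Proof of Theorem~\ref{thm:gen}}

Let $\z^{(i)}$ be $\z$ with $z_i$ replaced by an independent copy. Then $\z^{(i)}$
has the law of $\z$ and is independent of $z_i$. This gives the identity of
\citet{BE},
\begin{equation}\label{eq:be}
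 \gen(\nu)=\frac1n\sum_{i=1}^n
 \E\big[\nu_{\z^{(i)}}(f(\cdot,z_i))-\nu_\z(f(\cdot,z_i))\big],
\end{equation}
whenever $\nu_\z(f(\cdot,z))$ is bounded and measurable in $(\z,z)$ and has
$\mathcal D$-integral $\nu_\z(F)$.

These conditions hold for the law of $X_k$, by \eqref{eq:lyap} and Fubini's
theorem. They also hold for $\mu_j$ with $j<s$. Indeed, Proposition~\ref{prop:exp}
shows that $\mu_j$ is a uniformly bounded functional on the separable Hilbert
space $H^s_{\ell+d}$, in which $F$ is the Bochner integral of $f(\cdot,z)$.
Measurability follows by induction from
$\mu_j=\lim_{\eta\to0}\eta^{-j}(\pi-\pi^j)$.

By Proposition~\ref{prop:exp} with $r=s$, each bracket in \eqref{eq:be} is at most
$C/n$ in absolute value when $\nu=\mu_j$. Hence $|\gamma_{j,n}|\le C$. Now take
$\nu=\mathcal E$, so that $\gen(\nu)=\gen_k-n^{-1}\sum_{j<N}\gamma_{j,n}\eta^j$.
Theorem~\ref{thm:approx} with $r=s$ bounds each bracket by
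$Cn^{-1}(\eta^N+\jp x^{\ell'}e^{-\lambda k\eta})$. \qed

\section{Runtime Complexity: Proof of Corollary~\ref{cor:run}}

Part (a) is Theorem~\ref{thm:gen} with $N=0$. For (b), take $N=s$. Choose
$c\le\bar\eta$ so that the term in $\eta^s$ is at most $\epsilon/(2n)$. Since
$k\eta\ge cC\log(1/\epsilon)$, a large $C$ does the same for the exponential term.

For (c), take $N=1$. It remains to show that
$\gamma_{0,n}=\beta\mathcal V+O(n^{-1/2})$. Put $D=F_\z-F$ and
$\rho^\theta\propto e^{-\beta(F+\theta D)}$ for $\theta\in[0,1]$. The function
$\theta\mapsto\rho^\theta(D)$ has first derivative $-\beta\Var_{\rho^\theta}(D)$.
Its second derivative is at most $C\rho^\theta(|D|^3)$ in absolute value. By
\eqref{eq:quad}, applied to $\beta f$,
\[
 \big|\rho_\z(D)-\rho_*(D)+\beta\Var_{\rho_*}(D)\big|
 \le C\int|D(x)|^3e^{-c|x|^2}dx .
\]
Now $D(x)$ is an average of $n$ independent centered variables bounded by
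$C\jp x^2$. Therefore $\E\rho_*(D)=0$, $\E\Var_{\rho_*}(D)=\mathcal V/n$ and
$\E|D(x)|^3\le Cn^{-3/2}\jp x^6$. As $\gamma_{0,n}=-n\,\E\rho_\z(D)$, the claim
follows. \qed

\section{Optimality: Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We let the potential oscillate on the length scale $\sqrt\eta$ of a single step.
The stationary law then depends on the whole function $B$, which no polynomial
can reproduce.

\begin{lemma}[Response to an Oscillation]\label{lem:osc}
Fix $t>0$. Let $\eta=t/\omega^2$ and $|a|\le\omega^{-2}$. Let $X$ have the
stationary law of \eqref{eq:sgld} with $d=\beta=1$ and the exact gradient of
$x^2/2+a\cos\omega x$. As $\omega\to\infty$, uniformly in $a$,
\begin{align}
 \E\cos\omega X&=e^{-\omega^2/(2-\eta)}-\frac a2B(t)+O(|a|/\omega),\label{eq:cos}\\
 \E X^2&=\frac2{2-\eta}+\frac{a^2t}4\big(1+2B'(t)\big)
 +O\big(a^2/\omega+e^{-\omega^2/4}\big).\label{eq:sq}
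\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that functions $H_\omega$ all have $(N,C)$-expansions, with polynomials
$p_\omega$. Suppose also that $\omega^\kappa H_\omega(t/\omega^2)\to\Psi(t)$ for
every $t>0$, where $\kappa<2N$. Then $\omega^\kappa p_\omega(t/\omega^2)\to\Psi(t)$
as well. A pointwise limit of polynomials of bounded degree is a polynomial, so
$\Psi$ is one. We contradict this in each case. Note that $B(t)$ and $tB'(t)$ are
not polynomials, being nonzero and vanishing at infinity.

(a) Let every data point be $(1,\omega)$. The gradient is then exact, and
Lemma~\ref{lem:osc} applies with $a=\omega^{-s}$. If $r+s<2N$, take
$H_\omega=\pi_\z(\omega^{-r}\cos\omega x)$ and $\kappa=r+s$. By \eqref{eq:cos},
$\Psi=-B/2$.

If $s<N$, take $H_\omega=\pi_\z(x^2)-2/(2-\eta)$ and $\kappa=2s$. Subtracting the
fixed smooth function $2/(2-\eta)$ only changes the constant in an expansion. By
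\eqref{eq:sq}, $\Psi=t(1+2B')/4$.

(b) Let $\mathcal D_\omega$ be uniform on $\{(-1,\omega),(1,\omega)\}$. Then
$F=x^2/2$ and $F_\z=x^2/2+a\cos\omega x$, where $a=\omega^{-s}n^{-1}\sum_i\sigma_i$.
We have $\E a=0$ and $\E a^2=\omega^{-2s}/n$. At $\eta=t/\omega^2$, \eqref{eq:cos}
gives
\begin{equation}\label{eq:genosc}
 n\gen(\pi)=-n\,\E\big[a\,\pi_\z(\cos\omega x)\big]
 =\tfrac12\omega^{-2s}\big(B(t)+O(1/\omega)\big),
\end{equation}
uniformly in $n$. If for each $\omega$ some $n$ admitted an $(N,C)$-expansion, we
would have a contradiction with $\kappa=2s$ and $\Psi=B/2$.

Finally, let $n=1$, and let $H_\omega$ be $\gen(\pi)$ under $\mathcal D_\omega$, so
that $|H_\omega|\le1$. Under a mixture
$\sum_{\omega=1}^\infty c_\omega\mathcal D_\omega$ we still have $F=x^2/2$, so
$\gen(\pi)=\sum_\omega c_\omega H_\omega$. For small $\eta$, define a bounded
functional on $\ell^1$ by
\[
 \Lambda_\eta(c)=\eta^{-N}\sum_{i=0}^{N+1}(-1)^i\binom{N+1}i
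 \sum_\omega c_\omega H_\omega((i+1)\eta).
\]
Fix $t$ so large that $\sum_i(-1)^i\binom{N+1}iB((i+1)t)\ne0$. This is possible
because the term $i=0$ dominates. By \eqref{eq:genosc}, the norm of
$\Lambda_{t/\omega^2}$ grows at least like $\omega^{2N-2s}$. The uniform
boundedness principle gives $c\in\ell^1$ on which these functionals are unbounded.
Passing to its positive or negative part and normalizing, we may take $c$ to be a
probability vector. The finite difference in $\Lambda_\eta$ annihilates polynomials
of degree at most $N$. So this mixture has no $(N,C)$-expansion for any $C$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:osc}}

Constants here may depend on $t$. Put $\theta=1-\eta$ and
$\varepsilon=\eta\omega=t/\omega$, so that $\eta$ and $a$ are $O(\varepsilon^2)$.
Stationarity means that $X$ has the law of
$\theta X+a\varepsilon\sin\omega X+\sqrt{2\eta}\,\xi$.

The law of $X$ is symmetric by uniqueness, so $\chi(y)=\E e^{iyX}$ is real and
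even. The potentials satisfy our assumptions uniformly with $s=2$. By
Proposition~\ref{prop:erg}, the first four derivatives of $\chi$ are therefore
uniformly bounded. With $v=\E X^2$, stationarity gives
\begin{align}
 (2-\eta)v&=2-2\theta a\omega\,\chi'(\omega)+\tfrac12a^2t\,(1-\chi(2\omega)),
 \label{eq:v}\\
 e^{\eta y^2}\chi(y)&=\chi(\theta y)+h(y),\qquad
 h(y)=\E\big[e^{i\theta yX}\big(e^{ia\varepsilon y\sin\omega X}-1\big)\big].
 \label{eq:chi}
\end{align}
In particular, $v=1+O(\varepsilon)$. The function $\chi_0(y)=e^{-y^2/(2-\eta)}$
solves \eqref{eq:chi} with $h=0$. So $D=\chi-\chi_0$ satisfies
\begin{equation}\label{eq:D}
 e^{\eta y^2}D(y)=D(\theta y)+h(y),\qquad D(0)=0 .
\end{equation}

\medskip\noindent
\textbf{Step 1. An a priori bound.}
Iterating \eqref{eq:D},
\[
 D(y)=\sum_{j\ge0}e^{-c_jy^2}h(\theta^jy),\qquad
 c_j=\frac{1-\theta^{2j+2}}{2-\eta}\in\big[\tfrac14\min\{(j+1)\eta,1\},\,1\big].
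\]
On $[0,3\omega]$ we have $|h(y)|\le|a|\varepsilon y$, and $|h^{(q)}|\le C|a|$ for
$1\le q\le3$. Thus $y\mapsto h(\theta^jy)$ and its first three derivatives are at
most $C|a|\theta^j$ there. For $y\ge\omega/2$, the function $e^{-c_jy^2}$ and its
first three derivatives are at most
$Ce^{-c_jy^2/2}\le C(e^{-cj}+e^{-c/\eta})$. Since $\sum_j\theta^j=1/\eta$, we get
\begin{equation}\label{eq:apriori}
 D^{(q)}=O(|a|),\qquad \chi^{(q)}=O(\varepsilon^2)
 \qquad\text{on }[\omega/2,3\omega],\quad 0\le q\le3 .
\end{equation}

\medskip\noindent
\textbf{Step 2. The forcing term.}
Expanding the inner exponential in $h$ gives, on $[0,3\omega]$,
\[
 h(y)=\frac{a\varepsilon y}2\big(\chi(\theta y+\omega)-\chi(\theta y-\omega)\big)
 +O(a^2).
\]
The first two derivatives of the error are also $O(a^2)$. At $y=\omega$, the term
with $\chi(\theta y+\omega)$ and its first two derivatives are
$O(|a|\varepsilon^2)$, by \eqref{eq:apriori}. For the other term,
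$\theta\omega-\omega=-\varepsilon$ and
\[
 \chi(-\varepsilon)=1+O(\varepsilon^2),\qquad
 \chi'(-\varepsilon)=\varepsilon+O(\varepsilon^2),\qquad
 \chi''(-\varepsilon)=-1+O(\varepsilon).
\]
Consequently,
\begin{gather*}
 h(\omega)=-\frac{at}2+O(|a|\varepsilon),\qquad
 h''(\omega)=\frac{at}2+O(|a|\varepsilon),\\
 h'(\omega)=-\frac{a\varepsilon}2(1+t)+O(|a|\varepsilon^2).
\end{gather*}

\medskip\noindent
\textbf{Step 3. Conclusion.}
Evaluate \eqref{eq:D} and its second derivative at $y=\omega$. By
\eqref{eq:apriori}, we have
$(e^t-1)D^{(q)}(\omega)=h^{(q)}(\omega)+O(|a|\varepsilon)$ for $q=0,2$. Hence
\[
 D(\omega)=-\frac a2B(t)+O(|a|\varepsilon),\qquad
 D''(\omega)=\frac a2B(t)+O(|a|\varepsilon).
\]
The first of these is \eqref{eq:cos}. The first derivative of \eqref{eq:D} at
$\omega$ reads
\[
 e^t\big(D'(\omega)+2\varepsilon D(\omega)\big)
 =D'(\omega)-\varepsilon D''(\omega)+h'(\omega)+O(|a|\varepsilon^2).
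\]
Using $e^tB=B+t$ and $tB'=-B\,(B+t-1)$, we find
\[
 \omega D'(\omega)=\frac a2B\,\big(2e^tB-B-1-t\big)+O(|a|\varepsilon)
 =-\frac a2\,tB'(t)+O(|a|\varepsilon).
\]
Insert this in \eqref{eq:v}, together with $\chi(2\omega)=O(\varepsilon^2)$ and
$\omega\chi_0'(\omega)=O(e^{-\omega^2/4})$. This gives \eqref{eq:sq}. \qed

\end{document}
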